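# Exact Reward Bounds and Minimax Control under Trajectory-Level Hidden Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

A predictive model fitted to logged trajectories can mislead a controller when the logged actions depended on hidden state. A recent sensitivity model limits this confounding through a norm on action trajectories. We find the sharp reward bound that it implies for a partially observed dynamical system. Existing bounds treat each plan separately, although plans with a common prefix share their early rewards. Accounting for this turns the sharp bound into a shortest-path problem, and a single system attains it for all plans at once. With bounded discounted rewards and an $\ell_p$ norm, earlier bounds lose a constant over long horizons however small the confounding level $\varepsilon$ is. Under regularity conditions, the sharp loss has order $\varepsilon\log^{1/p}(1/\varepsilon)$, and we find its leading constant. For continuous actions, committing to the plan with the best bound is minimax among all randomized controllers that use the observation history. Replanning can instead lose almost the whole reward.

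## 1 INTRODUCTION

A controller that plans with an offline model inherits the confounding in the offline data. Marmarelis et al. [2025] restrict that confounding as follows. Among instances whose logged action trajectory was $\alpha$, the return of a plan $\pi$ has a density within a factor $\Gamma^{\|\alpha-\pi\|}$ of the predicted density. Their Lemma 2 gives a lower bound on the expected return, presented as sharp. Their Lemma 3 states that replanning with this bound is minimax.

Their bound examines one plan at a time, as does the tighter bound of Dalal and Tchetgen Tchetgen [2025]. In a dynamical system, however, a reward cannot depend on later actions. A plan far from $\alpha$ can share most of its return with a plan close to $\alpha$, and the strong constraint on the second then restricts the first. We determine exactly how much follows from these relations.

| Bound | Sharp over dynamical systems | Distance below the predicted mean |
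|---|---|---|
| Marmarelis et al. [2025] | Not in general | at least $\sigma\,\mathbb E[1-\Gamma^{-\Vert\Pi-\pi\Vert_p}]$ |
| Dalal and Tchetgen Tchetgen [2025] | Not in general | at least $\sigma\,\mathbb E[1-\Gamma^{-\Vert\Pi-\pi\Vert_p}]$ |
| Theorem 2 | Yes | $O(\varepsilon\log^{1/p}(1/\varepsilon))$ at every horizon |

Table 1. Comparison in the setting of Theorem 4. Here $\varepsilon=\log\Gamma$, $\Pi$ is the logged trajectory, and $\sigma$ is the mean absolute deviation of the predicted return about its median. The first two expressions approach $\sigma$ as the distance grows with the horizon.

**Contributions.** We characterize the families of counterfactual return distributions that a dynamical system can produce (Lemma 1). This gives the sharp bound, simultaneously for all plans, and an exact criterion for when the data refute $\Gamma$ (Theorem 2). The bound dominates the earlier ones (Corollary 3) and improves on them by an unbounded factor over long horizons (Theorem 4). For continuous actions we solve the minimax control problem without assuming a Bellman structure (Theorem 5). We also quantify what feedback costs (Proposition 6) and show that replanning is not minimax (Example 2).

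## 2 BACKGROUND

**Motivating example.** Suppose rewards are bounded and discounted, and a plan differs from the log by a fixed amount at every step. The distance between them grows with the horizon, so the constraint on that plan becomes empty. Now follow the plan for $t$ steps and then resume the logged actions. This spliced plan stays within a bounded distance of the log, and its return differs from that of the original by $O(\gamma^t)$. The constraint on the splice therefore remains informative about the original plan.

### 2.1 MODEL PREDICTIVE CONTROL

Model predictive control (MPC) optimizes a whole plan, executes its first action, and plans again. The minimax lemma of Marmarelis et al. [2025] assumes that their sensitivity model can be represented by separate uncertainty sets at each history and action. We take the worst case directly over systems that satisfy the model. It is known that conditional interventions need not be identified when fixed ones are [Dawid and Didelez, 2008]. Section 4 determines the consequences of that phenomenon for this control problem.

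### 2.2 OFFLINE REINFORCEMENT LEARNING

Confounders that are redrawn at each step allow robust dynamic programming [Bruns-Smith, 2021, Kausik et al., 2024]. Alvarez and Ferrando [2026] prove sharpness of such a recursion without a sensitivity parameter. Namkoong et al. [2020] and Tan [2023] allow lasting effects of confounding and constrain individual decisions. Those assumptions differ from a constraint conditional on the entire logged trajectory, so their bounds do not answer our question.

### 2.3 CAUSAL INFERENCE

The model studied here descends from the marginal sensitivity model [Tan, 2006] and its infinitesimal version [Marmarelis et al., 2023]. A single density-ratio constraint is solved by reweighting on either side of a quantile [Dorn and Guo, 2022, Frauen et al., 2023]. Dalal and Tchetgen Tchetgen [2025, Theorem 2] do this separately for every realized exposure. Theirs is the best earlier bound that we know for our problem.

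Closest in spirit is Zhang [2026], who builds on Kim et al. [2018]. He assumes that counterfactual means are Lipschitz in both the assigned and the received treatment. Passing through other treatments gives him sharp bounds and a testable implication, and one intermediate treatment suffices. Our constraints act on whole distributions, and our Lipschitz condition follows from time ordering and the reward range.

We use two classical devices: response functions [Balke and Pearl, 1997], and the solution of difference constraints by shortest paths [Cormen et al., 2009, §24.4].

## 3 THEORY

We fix the initial context and omit it from the notation. Actions and observations lie in standard Borel spaces $\mathcal A$ and $\mathcal O$. The horizon is $H\le\infty$, and a *plan* is an element of $\mathcal T=\mathcal A^H$. Action $A_t$ produces the feedback $W_t=(R_t,O_{t+1})$, with a finite reward $0\le R_t\le\bar r$. For a discount $\gamma\in(0,1]$, put

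$$C_t=\sum_{s<t}\gamma^sR_s,\qquad Y=C_H,\qquad B_t=\sum_{t\le s<H}\gamma^s\bar r,\qquad B_H=0.$$

We treat two cases together. In the *capped* case, $B_0<\infty$. In the *uncapped* case, $\bar r=\infty$ and $H<\infty$.

A law on $\mathbb R$ and its distribution function $F$ share a symbol. The quantile function of $F$ is $u\mapsto\inf\{y:F(y)\ge u\}$ on $(0,1)$.

### 3.1 HIDDEN CONFOUNDING

The offline model supplies the law $\nu$ of the logged trajectory $\Pi$. It also supplies a Borel kernel $K(\cdot\mid\alpha)$, specified for every $\alpha\in\mathcal T$, for the feedback sequence given $\Pi=\alpha$. Let $G_{\alpha,t}$ be the law of $C_t$ under $K(\cdot\mid\alpha)$, with quantile function $c_{\alpha,t}$. The predicted return law of a plan is $P_\pi=G_{\pi,H}$.

**Definition 1** (World). *Let $\Pi\sim\nu$, and let $U$ be an independent uniform variable. A world is a sequence of universally measurable maps giving the feedback under every plan:*

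$$W_t(\pi)=w_t(\pi_0,\dots,\pi_t;\Pi,U).$$

*It reproduces the data if, for $\nu$-almost every $\alpha$, the sequence $W(\alpha)$ has law $K(\cdot\mid\alpha)$ given $\Pi=\alpha$.*

Every partially observable Markov decision process (POMDP) on Borel spaces, together with a logging policy, gives a world. Collect its initial state and noise into one variable, and use $U$ to sample that variable given $\Pi$. Conversely, a world is a POMDP whose hidden state holds $\Pi$, $U$ and the past actions, and whose logging policy plays $\Pi_t$. The memory of the confounder is therefore unrestricted.

### 3.2 POTENTIAL OUTCOMES

Let $Y(\pi)$ be the return under $\pi$. Its counterfactual law given $\Pi=\alpha$ is $F_{\alpha,\pi}$, with quantile function $q_{\alpha,\pi}$. Let $k(\pi,\pi')$ be the first time at which two plans differ, with $k(\pi,\pi)=H$. The reward still at stake when they separate is

$$\rho(\pi,\pi')=B_{k(\pi,\pi')}.$$

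**Lemma 1** (Realizability). *In a world that reproduces the data, for almost every $\alpha$ and all $\pi,\pi'$,*

$$|q_{\alpha,\pi}-q_{\alpha,\pi'}|\le\rho(\pi,\pi'),\tag{1}$$

$$c_{\alpha,k}\le q_{\alpha,\pi}\le c_{\alpha,k}+B_k,\qquad k=k(\alpha,\pi).\tag{2}$$

*Conversely, suppose a family of laws satisfies (1) and (2) for almost every $\alpha$, and $F_{\alpha,\pi}(y)$ is lower semianalytic in $(\alpha,\pi,y)$. Then it is the counterfactual family of a world that reproduces the data.*

*This world can be chosen so that, once a plan leaves the log, every observation equals a fixed symbol $o^\circ$. In the uncapped case, its rewards from then on also vanish, except at the last step.*

The measurability condition, recalled in §A, holds for every Borel family.

### 3.3 SENSITIVITY ANALYSIS

**Definition 2** (Sensitivity Model). *Fix a Borel function $\Lambda:\mathcal T^2\to[1,\infty]$. The class $\mathcal M$ consists of the worlds that reproduce the data and satisfy, for almost every $\alpha$ and all $\pi$,*

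$$\Lambda(\alpha,\pi)^{-1}P_\pi\le F_{\alpha,\pi}\le\Lambda(\alpha,\pi)P_\pi\quad\text{as measures}.\tag{3}$$

*An infinite value of $\Lambda$ imposes no constraint.*

The choice $\Lambda(\alpha,\pi)=\Gamma^{\|\alpha-\pi\|}$ is Definition 4 of Marmarelis et al. [2025], with $\Gamma$ an upper bound on their parameter. Plans outside the support of $\nu$ can be given $\Lambda=\infty$. Their §3.3 describes the constraint as holding at every feasible logged trajectory for every plan, so we use one null set for all plans. This convention makes no difference when $\mathcal T$ is countable.

### 3.4 PARTIAL IDENTIFICATION

In terms of distribution functions, each of (1)–(3) bounds a single value or a difference of two values. Chaining these inequalities leads to the following construction.

**Definition 3** (Walk). *Fix $\alpha$. A walk is a finite sequence of points in $\mathcal T\times\mathbb R$. It may start at any $(\pi,y)$, at cost $G_{\alpha,k(\alpha,\pi)}(y)$, and continues by these moves:*

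- ***Up**, from $(\pi,z)$ to $(\pi,y)$ with $y>z$, at cost $\Lambda(\alpha,\pi)[P_\pi(y)-P_\pi(z)]$. This requires $\Lambda(\alpha,\pi)<\infty$.*
- ***Down**, from $(\pi,z)$ to $(\pi,y)$ with $y<z$, at cost $-\Lambda(\alpha,\pi)^{-1}[P_\pi(z)-P_\pi(y)]$.*
- ***Switch**, from $(\pi',y+\rho(\pi,\pi'))$ to $(\pi,y)$, at cost zero. This requires $\rho(\pi,\pi')<\infty$.*

*Let $F^\star_{\alpha,\pi}(y)$ be the infimum of the total costs of walks ending at $(\pi,y)$.*

The function $F^\star$ is determined by the offline model, $\Lambda$ and the numbers $B_t$.

**Theorem 2** (Sharp Reward Bound). *The class $\mathcal M$ is nonempty if and only if, for almost every $\alpha$ and all $\pi$, with $k=k(\alpha,\pi)$,*

$$F^\star_{\alpha,\pi}(y)\ge G_{\alpha,k}(y-B_k)\ \text{ for all }y,\qquad\lim_{y\to\infty}F^\star_{\alpha,\pi}(y)=1.\tag{4}$$

*Here $G_{\alpha,k}(-\infty)=0$. When (4) holds, every world in $\mathcal M$ satisfies $F_{\alpha,\pi}(y)\le F^\star_{\alpha,\pi}(y)$ for almost every $\alpha$ and all $\pi,y$. One world $M^\star\in\mathcal M$ attains equality throughout. In particular, for every plan,*

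$$\min_{M\in\mathcal M}\mathbb E_M[Y(\pi)]=\mathbb E_{M^\star}[Y(\pi)]=L(\pi):=\mathbb E\int_0^\infty\big[1-F^\star_{\Pi,\pi}(y)\big]\,dy.\tag{5}$$

The same world minimizes every quantile of every plan's return. In the capped case, replacing $R_t$ by $\bar r-R_t$ gives the sharp upper bound. Mixing the two extreme worlds fills the interval between the bounds.

The earlier bounds use no switches and no intermediate rewards. For $1\le\lambda<\infty$, define

$$\phi_\lambda(s)=\min\{\lambda s,\ 1-(1-s)/\lambda\},\qquad \ell_\lambda(P)=\int_0^\infty[1-\phi_\lambda(P(y))]\,dy,$$

and put $\ell_\infty=0$. The exposure-wise bound of Dalal and Tchetgen Tchetgen [2025] is

$$L_{\rm exp}(\pi)=\mathbb E\,\ell_{\Lambda(\Pi,\pi)}(P_\pi).$$

The bound $L_{\rm avg}(\pi)$ of Marmarelis et al. [2025] averages the weights first. Writing $\Lambda=\Lambda(\Pi,\pi)$ and assuming $\mathbb E\Lambda<\infty$, it is the mean of the law with distribution function

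$$\min\big\{\mathbb E[\Lambda]\,P_\pi(y),\ 1-\mathbb E[\Lambda^{-1}]\,(1-P_\pi(y))\big\}.\tag{6}$$

We read their lemma with the quantile level that makes its kernel integrate to one, splitting an atom if needed. The level printed there is the complement of that level.

**Corollary 3** (Comparison). *If $\mathcal M\ne\emptyset$, then $L_{\rm exp}\le L$. Wherever $L_{\rm avg}$ is defined, $L_{\rm avg}\le L_{\rm exp}$.*

### 3.5 LONG HORIZONS

In this subsection $\bar r=1$, $\gamma<1$, and $\mathcal A$ is a Euclidean Borel set of diameter at most one. Let $\Lambda=\Gamma^{\|\alpha-\pi\|_p}$, where $1\le p<\infty$ and $\varepsilon=\log\Gamma>0$. Fix a plan $\pi$, let $\mu$ be the mean of $P_\pi$, and put

$$\sigma=\int\min\{P_\pi(y),1-P_\pi(y)\}\,dy,\qquad D_t=\Big(\sum_{s<t}|\Pi_s-\pi_s|^p\Big)^{1/p}.$$

To study $\Gamma\downarrow1$ we use two conditions. Both concern the data and say nothing about which world is true.

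- **(A1)** The data do not refute $\Lambda\equiv1$: some world satisfies Definition 2 with this choice.
- **(A2)** Some world as in (A1) has all rewards in $[\eta,1-\eta]$, where $\eta>0$. Also, for each $\delta\in(0,\frac12)$, the quantile functions of all the $P_{\pi'}$ share a Lipschitz constant $\kappa_\delta$ on $[\delta,1-\delta]$.

**Theorem 4** (Exact Rate). *Let $t$ be an integer with $1\le t\le H$.*

*(a) Under (A1),*
$$\mu-L(\pi)\le\sigma\,\mathbb E[\Gamma^{D_t}-1]+2B_t.$$

*(b) Under (A2), if $\kappa_\delta\,\varepsilon\,t^{1/p}\le\eta\gamma^t$, then*
$$\mu-L(\pi)\ge(\sigma-\delta B_0)\,\mathbb E[1-\Gamma^{-D_t}].$$

*(c) Suppose that (A2) holds, $H=\infty$, and $t^{-1/p}\,\mathbb ED_t\to\bar d$. Then, as $\varepsilon\downarrow0$,*
$$\mu-L(\pi)=\big(\bar d\sigma+o(1)\big)\,\varepsilon\left(\frac{\log(1/\varepsilon)}{\log(1/\gamma)}\right)^{1/p}.$$

*(d) In contrast, $\mu-L_{\rm exp}(\pi)\ge\sigma\,\mathbb E[1-\Gamma^{-D_H}]$. This is at least $\sigma$ for every $\Gamma>1$ when $D_H=\infty$ almost surely.*

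Taking $t=\min\{H,\lceil\log(1/\varepsilon)/\log(1/\gamma)\rceil\}$ in (a) gives the last row of Table 1, with a constant that depends only on $\gamma$ and $p$.

The hypotheses hold in simple systems. Let the logged actions be i.i.d., and let $R_t=g_t(A_0,\dots,A_t)+\xi_t$. Here $g_t$ is Borel with values in $[\frac14,\frac12]$, and the noises are i.i.d. uniform on $[0,\frac14]$ and independent of the actions. Every predicted return law is a translate of one nondegenerate log-concave law, so (A2) holds. For the constant plan $\pi_t=a$, the law of large numbers gives $\bar d=(\mathbb E|A_0-a|^p)^{1/p}$. If $\bar d>0$, then $D_\infty=\infty$ almost surely.

## 4 MINIMAX CONTROL

A *controller* $f$ chooses each action as a Borel function of past observations, past actions and an independent random seed. This includes the controllers in Lemma 3 of Marmarelis et al. [2025]. In the uncapped case we also let it read past rewards. Write $J(f,M)$ for its expected return in the world $M$, and put

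$$V=\sup_{\pi\in\mathcal T}L(\pi),\qquad\beta=\sup_{a\in\mathcal A}\Pr(\Pi_0=a).$$

Thus $\beta=0$ when the first logged action is continuously distributed.

A replanning controller invokes the sensitivity model at later times too. Let $\mathcal M_{\rm all}$ consist of the worlds in $\mathcal M$ that also satisfy the model at each time $t\ge1$, conditionally on the logged history at that time.

**Theorem 5** (Minimax Control). *If $\mathcal M\ne\emptyset$, then, with the convention $0\cdot\infty=0$,*

$$V\le\sup_f\inf_{M\in\mathcal M}J(f,M)\le\inf_{M\in\mathcal M}\sup_fJ(f,M)\le V+\beta B_0.$$

*If $\beta=0$, the game therefore has value $V$. Executing a maximizer of $L$ in full, when one exists, is minimax and forms a saddle point with $M^\star$.*

*If $\beta=0$ and $\mathcal M_{\rm all}\ne\emptyset$, then $L$ remains the sharp bound, and $V$ the value of the game, over $\mathcal M_{\rm all}$.*

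Feedback thus cannot raise the guarantee when $\beta=0$. In the uncapped case we can say exactly how far it lowers it.

**Proposition 6** (Price of Feedback). *Consider the uncapped case with $\mathcal M\ne\emptyset$, $\beta=0$ and $\mathcal O$ finite. Let $f$ be deterministic and not read rewards. Let $\mathcal T_f$ be the finite set of plans that it produces over all observation sequences. Then*

$$\min_{M\in\mathcal M}J(f,M)=\mathbb E\int_0^\infty\Big(1-\sum_{\pi\in\mathcal T_f}F^\star_{\Pi,\pi}(y)\Big)_+dy.$$

The failure probabilities of all the plans that a controller might follow add up. The proof uses the maximally dependent coupling idea of Lai and Robbins [1976].

### 4.1 IMPLEMENTATION

Suppose there are $N$ plans, $\Lambda$ is finite, and each $P_\pi$ is supported on at most $m$ points. Moves within an interval on which $P_\pi$ is constant are free, so each such interval can be treated as one vertex. This gives at most $N(m+1)$ vertices.

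Up and down moves decompose into moves between adjacent intervals. Each ordered pair of plans contributes at most $2m+1$ switches, one for each intersecting pair of intervals after the shift by $\rho$. The Bellman–Ford algorithm therefore computes $F^\star_{\alpha,\pi}$ for all $\pi$ in $O(N^3m^2)$ operations per logged trajectory $\alpha$. A negative cycle violates (4).

For large or continuous plan spaces, walks can be restricted to finitely many plans, such as sampled candidates and their splices with $\alpha$. This can only increase $F^\star$. The resulting bound on each candidate is still valid, and it is still at least $L_{\rm exp}$.

## 5 EXAMPLES

Both examples use $H=2$ and the supremum norm. We take $\gamma=1$ for readability.

**Example 1 (Improvement and refutation without a cap).** Let $\Pi$ be uniform on $\{0,1\}^2$. In the logs, let $R_1=0$ and let $R_0$ be a fair coin independent of $\Pi$. Then $L_{\rm exp}=\frac18+\frac3{8\Gamma}$. Whenever $\Pi_0=\pi_0$, however, the plan collects the logged reward $R_0$. Hence $L\ge\frac14+\frac1{4\Gamma}$, which is strictly larger for every $\Gamma>1$.

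Now suppose instead that $\Pr(R_0=1\mid\Pi)$ is $\frac34$ when $\Pi_1=1$ and $\frac14$ otherwise. For $\alpha=(0,1)$ and $\pi=(0,0)$, conditions (2) and (3) give

$$\tfrac34\le\Pr(Y(\pi)\ge1\mid\Pi=\alpha)\le\tfrac\Gamma4.$$

These data refute every $\Gamma<3$.

**Example 2 (Replanning is not minimax).** Let $\mathcal A=\mathcal O=\{\frac1n,\frac2n,\dots,1\}$ with $n\ge3$. A hidden state $S$, the observation $O_1$ and the second logged action are independent and uniform. The first logged action is $S$. Let $Z$ be an independent Bernoulli variable with mean $\frac{n-2}{n-1}$. Under actions $(a_0,a_1)$, set $R_0=0$ and

$$R_1=\begin{cases}1&\text{if }a_0=S,\ a_1=O_1,\\ Z&\text{if }a_0=S,\ a_1\ne O_1,\\ \mathbf 1\{a_1\ne O_1\}&\text{if }a_0\ne S.\end{cases}$$

Given any logged trajectory, every plan has a Bernoulli return with mean $1-\frac1n$. The sensitivity model therefore holds at time zero with $\Gamma=1$. It also holds at time one, because the second logged action is randomized. So this world lies in $\mathcal M_{\rm all}$ for every $\Gamma\ge1$.

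At time one, the offline model predicts a sure reward for $a_1=O_1$ and a smaller mean for every other action. MPC with any of the three bounds chooses $a_1=O_1$. Its expected return is $\Pr(a_0=S)=1/n$.

Every fixed plan earns at least $\ell_\Gamma(P_\pi)\ge1-\Gamma/n$ in every world of $\mathcal M$. As $n$ grows, commitment guarantees almost the full reward, and replanning earns almost none.

## 6 DISCUSSION

The trajectory-level sensitivity model says more about fixed plans than earlier bounds extract, and it stays informative at infinite horizon. It says little about feedback, because it does not constrain how online observations are coupled to returns. Example 2 shows that the stepwise uncertainty sets behind Lemma 3 of Marmarelis et al. [2025] are an additional assumption, without which its conclusion fails.

### 6.1 FUTURE WORK

A model that certifies the benefit of observations must constrain their joint law with the rewards. Finding the weakest useful constraint of this kind remains open. Estimating $F^\star$ from samples also needs study, since sampling error can create negative cycles.

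### 6.2 LIMITATIONS

All results take the offline model as exact. Sharpness refers to POMDPs with unrestricted hidden state and logging policy, and further structural knowledge could tighten the bound. The exact algorithm is polynomial in the number of plans, which grows exponentially with $H$.

In the uncapped case with $\beta=0$, no switch between distinct plans is available and almost no log shares a prefix with the plan. There $L=L_{\rm exp}$, and the contribution lies in §4. In the capped case, Theorem 5 does not cover controllers that read rewards. When the first action has atoms, it locates the minimax value only to within $\beta B_0$.

## 7 CONCLUSION

Time ordering links the counterfactual returns of different plans through difference constraints. Solving them gives the sharp reward bound, its exact long-horizon rate, and a least favourable system that settles the minimax control problem for continuous actions.

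## A PROOFS

We use two standard tools.

**Measurability.** A function $g$ is *lower semianalytic* if every set $\{g<c\}$ is analytic. Borel functions are lower semianalytic. So are countable infima of lower semianalytic functions, and their infima over one coordinate. Such functions are universally measurable, and universally measurable maps are closed under composition [Bertsekas and Shreve, 1978, Chapter 7].

**Distributional transform.** Let $C$ have law $G$ and quantile function $c$, and let $\zeta$ be an independent uniform variable. Then $U'=G(C-)+\zeta[G(C)-G(C-)]$ is uniform, and $c(U')=C$ almost surely [Rüschendorf, 2009].

Conditions (1) and (2) are stochastic orderings. They are respectively equivalent to the following statements, for all plans and all $y$:

$$F_{\alpha,\pi}(y)\le F_{\alpha,\pi'}(y+\rho(\pi,\pi'))\quad\text{whenever }\rho(\pi,\pi')<\infty,\tag{1'}$$

$$G_{\alpha,k}(y-B_k)\le F_{\alpha,\pi}(y)\le G_{\alpha,k}(y),\qquad k=k(\alpha,\pi).\tag{2'}$$

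### A.1 LEMMA 1

*Proof.* **Necessity.** Two plans earn identical rewards before they separate, so $|Y(\pi)-Y(\pi')|\le\rho(\pi,\pi')$. Given $\Pi=\alpha$, the plan $\pi$ earns the logged rewards before time $k=k(\alpha,\pi)$. Hence $C_k\le Y(\pi)\le C_k+B_k$, where $C_k\sim G_{\alpha,k}$. Taking quantiles gives (1) and (2).

**Construction.** Fix $\alpha$ in a Borel set of full measure on which (1) and (2) hold, and drop it from subscripts. Use $U$ to draw a logged feedback sequence from $K(\cdot\mid\alpha)$ and an independent uniform $\zeta$. Let $C_k$ be the partial returns of that sequence. For each finite $k<H$, the distributional transform gives a uniform $U_k$ with $c_k(U_k)=C_k$ almost surely.

While a plan agrees with $\alpha$, give it the logged feedback. This reproduces the data. It also gives the required law for $\pi=\alpha$, by (2) with $k=H$.

Suppose $\pi$ first differs from $\alpha$ at time $k<H$. Emit $o^\circ$ from then on. For finite $t$ with $k<t\le H$, define

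$$e_t=\sup\{q_{\pi'}(U_k):\pi'_s=\pi_s\text{ for all }s<t\}-B_t.$$

In the uncapped case, read this as $e_t=-\infty$ for $t<H$. Put

$$\tilde C_k=C_k,\qquad\tilde C_{t+1}=\max\{\tilde C_t,e_{t+1}\},\qquad R_t(\pi)=\gamma^{-t}(\tilde C_{t+1}-\tilde C_t)\quad(k\le t<H).$$

The reward $R_t(\pi)$ is nonnegative and depends on the plan only through $\pi_0,\dots,\pi_t$. The exceptional null sets do not depend on the plan. On them, set all rewards after departure to zero.

**Uncapped case.** By (2), $e_H=q_\pi(U_k)\ge C_k$. So the return is $q_\pi(U_k)$, and every reward after departure vanishes except possibly the last.

**Capped case.** Every $\pi'$ in the supremum also leaves $\alpha$ at time $k$. Thus (2) gives

$$e_{k+1}\le C_k+B_k-B_{k+1}=\tilde C_k+\gamma^k\bar r.$$

For $t>k$, the supremum defining $e_{t+1}$ ranges over a subset of the plans defining $e_t$. Hence

$$e_{t+1}\le e_t+\gamma^t\bar r\le\tilde C_t+\gamma^t\bar r.$$

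All rewards are therefore at most $\bar r$.

Taking $\pi'=\pi$ in the supremum gives $e_t\ge q_\pi(U_k)-B_t$, while (1) gives $e_t\le q_\pi(U_k)$. Since also $C_k\le q_\pi(U_k)$,

$$q_\pi(U_k)-B_t\le\tilde C_t\le q_\pi(U_k).$$

Set $t=H$, or let $t\to\infty$ if $H=\infty$. The return is again $q_\pi(U_k)$. In both cases it has law $F_{\alpha,\pi}$.

**Measurability.** The set where $q_{\alpha,\pi}(u)>y$ is the set where $F_{\alpha,\pi}(y)<u$, which is analytic. So $-q$ is lower semianalytic, and the suprema over continuations of a prefix are universally measurable. The remaining operations preserve universal measurability. □

### A.2 THEOREM 2

*Proof.* Fix $\alpha$. Call a real function $F$ on $\mathcal T\times\mathbb R$ a *subsolution* if it is at most the starting cost at every point, and

$$F(v')\le F(v)+\operatorname{cost}(v\to v')$$

for every allowed move. Adding these inequalities along a walk shows that every subsolution is at most $F^\star$. Walks with no moves show that $F^\star_{\alpha,\pi}\le G_{\alpha,k(\alpha,\pi)}\le1$.

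**Validity and necessity of (4).** Take a world in $\mathcal M$. For almost every $\alpha$, its counterfactual distribution functions form a subsolution. The starting inequality is the right half of (2'), the up and down inequalities follow from (3), and the switch inequality is (1'). Thus $F_{\alpha,\pi}(y)\le F^\star_{\alpha,\pi}(y)\le1$. The left half of (2') and the limit $F_{\alpha,\pi}(y)\to1$ now give (4).

**Attainment and sufficiency of (4).** Suppose (4) holds at $\alpha$. Then $F^\star$ takes values in $[0,1]$. Appending a move to a nearly optimal walk shows that $F^\star$ is a subsolution. Down moves have nonpositive cost, so $F^\star_{\alpha,\pi}$ is nondecreasing. It vanishes for $y<0$, because $G_{\alpha,k}$ does, and it tends to one by (4).

For right-continuity, shift every real coordinate in each subsolution inequality by $h>0$, and let $h\downarrow0$. The functions $P_\pi$ and $G_{\alpha,k}$ are right-continuous, so $(\pi,y)\mapsto F^\star_{\alpha,\pi}(y+)$ is a subsolution. It is therefore at most $F^\star$, and by monotonicity it equals $F^\star$. Each $F^\star_{\alpha,\pi}$ is thus a distribution function.

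If $\lambda=\Lambda(\alpha,\pi)<\infty$ and $z<y$, the up and down inequalities give

$$\lambda^{-1}[P_\pi(y)-P_\pi(z)]\le F^\star_{\alpha,\pi}(y)-F^\star_{\alpha,\pi}(z)\le\lambda[P_\pi(y)-P_\pi(z)].$$

These inequalities extend from half-open intervals to all Borel sets, which proves (3). The switch inequalities are (1'). The starting inequalities together with (4) give (2').

For a fixed sequence of move types, the cost of a walk is a Borel function of $\alpha$ and the points visited, if disallowed walks are given cost $+\infty$. Take the infimum over all points but the last, and then over the countably many sequences of types. This shows that $F^\star$ is lower semianalytic.

Lemma 1 now supplies a world $M^\star$ that reproduces the data and has counterfactual family $F^\star$. It satisfies (3), so it lies in $\mathcal M$. Integrating tail probabilities gives (5). □

### A.3 COROLLARY 3

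*Proof.* Let $\lambda=\Lambda(\alpha,\pi')<\infty$. A walk can start at $(\pi',z)$ with $z<\min\{0,y\}$ and move up to $(\pi',y)$, at total cost $\lambda P_{\pi'}(y)$. It can also start at a large $z$ and move down. As $z\to\infty$, that cost tends to $1-(1-P_{\pi'}(y))/\lambda$. Appending a switch gives

$$F^\star_{\alpha,\pi}(y)\le\phi_{\Lambda(\alpha,\pi')}\big(P_{\pi'}(y+\rho(\pi,\pi'))\big)\tag{7}$$

whenever $\rho(\pi,\pi')$ is finite. Taking $\pi'=\pi$ and integrating proves $L_{\rm exp}\le L$. Logged trajectories with $\Lambda=\infty$ contribute zero to $L_{\rm exp}$ and a nonnegative amount to $L$.

The expectation of a minimum is at most the minimum of the expectations. So $\mathbb E\,\phi_{\Lambda(\Pi,\pi)}(P_\pi(y))$ is at most (6), which proves $L_{\rm avg}\le L_{\rm exp}$. □

### A.4 THEOREM 4

*Proof.* We have $\phi_\lambda(s)-s=\min\{(\lambda-1)s,\,(1-\lambda^{-1})(1-s)\}$ and $1-\lambda^{-1}\le\lambda-1$. Integration gives

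$$(1-\lambda^{-1})\sigma\le\mu-\ell_\lambda(P_\pi)\le(\lambda-1)\sigma.\tag{8}$$

The left inequality also holds for $\lambda=\infty$, since $\sigma\le\mu$. Averaging it proves **(d)**.

**(a)** The world in (A1) belongs to $\mathcal M$, and its counterfactual laws are the predicted laws. By (1'), $P_{\pi'}(y)\le P_\pi(y+\rho(\pi,\pi'))$ for all $\pi'$.

Given $\alpha$, let $\pi'$ follow $\pi$ before time $t$ and $\alpha$ from time $t$ on. Then $\rho(\pi,\pi')\le B_t$ and $\Lambda(\alpha,\pi')=\Gamma^{D_t}=:\lambda$. By (7),

$$F^\star_{\alpha,\pi}(y)\le\phi_\lambda(P_\pi(y+2B_t)).$$

The mean of $F^\star_{\alpha,\pi}$ is therefore at least $\ell_\lambda(P_\pi)-2B_t$. Apply (8) and average over $\alpha$.

**(b)** Let $Q_{\pi'}$ be the quantile function of $P_{\pi'}$. Apply the necessity argument of Lemma 1 to the world in (A2), whose rewards lie in $[\eta,1-\eta]$. For almost every $\alpha$ and all plans, with $k=k(\alpha,\pi')$, it gives

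$$|Q_{\pi'}-Q_{\pi''}|\le(1-2\eta)\rho(\pi',\pi''),\qquad c_{\alpha,k}+\eta B_k\le Q_{\pi'}\le c_{\alpha,k}+(1-\eta)B_k.\tag{9}$$

Fix such an $\alpha$. Put $\lambda=\Gamma^{D_t}$, $\theta=1-\lambda^{-1}$, and

$$\psi(s)=s+\theta\,\big(\min\{s,1-s\}-\delta\big)_+.$$

This is an increasing homeomorphism of $[0,1]$. It is the identity outside $(\delta,1-\delta)$ and moves no point by more than $\theta$. Its slopes lie in $[1-\theta,1+\theta]\subseteq[\lambda^{-1},\lambda]$.

Call a plan *modified* if it agrees with $\pi$ before time $t$. Set $F_{\alpha,\pi'}=\psi\circ P_{\pi'}$ for modified plans, and $F_{\alpha,\pi'}=P_{\pi'}$ for the others. A modified plan has $\Lambda(\alpha,\pi')\ge\lambda$, so the slope bounds give (3).

The quantile function of a modified plan is $Q_{\pi'}\circ\psi^{-1}$. Since $\theta\le\varepsilon D_t\le\varepsilon t^{1/p}$,

$$|Q_{\pi'}\circ\psi^{-1}-Q_{\pi'}|\le\kappa_\delta\theta\le\eta\gamma^t\le\eta B_j\quad\text{for every }j<t.\tag{10}$$

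We check (1) and (2). If $\alpha$ agrees with $\pi$ before time $t$, then $\theta=0$ and (9) suffices. Otherwise:

- Two modified plans satisfy (1), because both quantile functions are composed with the same map.
- A modified and an unmodified plan separate before time $t$, so (9) and (10) give (1).
- A modified plan leaves $\alpha$ before time $t$, so (9) and (10) give (2).
- Conditions involving only unmodified plans follow from (9).

The family is Borel, so Lemma 1 realizes it by a world in $\mathcal M$. As $P_\pi$ is carried by $[0,B_0]$, that world satisfies

$$\mu-\mathbb E[Y(\pi)]=\mathbb E[\theta]\int_0^{B_0}\big(\min\{P_\pi(y),1-P_\pi(y)\}-\delta\big)_+dy\ge\mathbb E[\theta]\,(\sigma-\delta B_0).$$

Since $L(\pi)\le\mathbb E[Y(\pi)]$, this proves (b).

**(c)** Let $t_\varepsilon=\log(1/\varepsilon)/\log(1/\gamma)$. For $t=O(t_\varepsilon)$ we have $\varepsilon D_t\to0$ uniformly. So $\mathbb E[\Gamma^{D_t}-1]$ and $\mathbb E[1-\Gamma^{-D_t}]$ both equal $(1+o(1))\,\varepsilon\,\mathbb ED_t$.

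In (a), take $t=\lceil t_\varepsilon\rceil$. Then $B_t\le\varepsilon/(1-\gamma)$, and

$$\limsup_{\varepsilon\downarrow0}\frac{\mu-L(\pi)}{\varepsilon\,t_\varepsilon^{1/p}}\le\bar d\sigma.$$

In (b), fix $\delta$ and take $t=\lfloor(1-\delta)t_\varepsilon\rfloor$. Then $\gamma^t\ge\varepsilon^{1-\delta}$, so the hypothesis of (b) holds for small $\varepsilon$. The lower limit of the same ratio is at least $\bar d(1-\delta)^{1/p}(\sigma-\delta B_0)$. Let $\delta\downarrow0$. □

### A.5 THEOREM 5

*Proof.* Fixed plans are controllers, so Theorem 2 gives the first inequality. The second holds in every game.

For the third, take $M^\star$ as constructed in Lemma 1, and let $f$ have seed $\xi$. Let $\pi(\xi)$ be the plan that $f$ produces when every observation is $o^\circ$ and every reward it reads is zero. This plan is independent of $(\Pi,U)$.

On the event $\Pi_0\ne\pi_0(\xi)$, the controller leaves the log immediately. By induction, it then receives exactly the feedback just described before each decision, so its return is $Y(\pi(\xi))$. The complementary event has probability at most $\beta$, and returns lie between $0$ and $B_0$. Hence

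$$J(f,M^\star)\le\mathbb E_{M^\star}[Y(\pi(\xi))]+\beta B_0=\mathbb E[L(\pi(\xi))]+\beta B_0\le V+\beta B_0.$$

If $\beta=0$ and $L(\pi^\star)=V$, then $J(f,M^\star)\le V\le J(\pi^\star,M)$ for all $f$ and all $M\in\mathcal M$. This is the saddle point.

Finally, let $\beta=0$ and $M\in\mathcal M_{\rm all}$. Define $M'$ to respond as $M$ does to plans with $\pi_0=\Pi_0$, and as $M^\star$ does to all other plans. The first action determines which rule applies, so $M'$ is a world. It has the logged feedback of $M$, and each of its counterfactual laws satisfies (3). Thus $M'\in\mathcal M$.

The conditions at times $t\ge1$ concern interventions that begin with the logged first action. On those, $M'$ agrees with $M$, so $M'\in\mathcal M_{\rm all}$. The first action of any controller differs from $\Pi_0$ almost surely. Therefore $J(f,M')=J(f,M^\star)$ for every $f$, including every fixed plan. Since $\mathcal M_{\rm all}\subseteq\mathcal M$, the last claim follows. □

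### A.6 PROPOSITION 6

*Proof.* In any world, the return $Y_f$ of the controller equals $Y(\pi)$ for some $\pi\in\mathcal T_f$. For a world in $\mathcal M$, the union bound and Theorem 2 give

$$\Pr(Y_f\le y\mid\Pi=\alpha)\le\min\Big\{1,\sum_{\pi\in\mathcal T_f}F^\star_{\alpha,\pi}(y)\Big\}.\tag{11}$$

It remains to attain equality. If $\mathcal T_f$ has one element, $M^\star$ does so. Suppose it has at least two. All its plans start with the same action $a_0$, and $\alpha_0\ne a_0$ for almost every $\alpha$. Fix such an $\alpha$ at which (4) holds.

Let $y^*$ be the least $y$ at which the sum in (11) is at least one. Interpolating with one common coefficient, choose numbers

$$s_\pi\in[F^\star_{\alpha,\pi}(y^*-),\,F^\star_{\alpha,\pi}(y^*)]\qquad\text{with}\qquad\sum_{\pi\in\mathcal T_f}s_\pi=1.$$

Partition $[0,1)$ into intervals $I_\pi=[l_\pi,l_\pi+s_\pi)$ in a fixed order. Put $U_\pi=(U-l_\pi)\bmod1$ for $\pi\in\mathcal T_f$, and $U_\pi=U$ for the other plans starting with $a_0$. These choices are universally measurable in $\alpha$.

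Change $M^\star$ only on plans starting with $a_0$. Pay nothing until the last step, and then make the return equal to the $U_\pi$-quantile of $F^\star_{\alpha,\pi}$. When $U\in I_\pi$, emit a fixed observation sequence that leads $f$ to produce $\pi$, whatever later actions are actually taken.

Each $U_\pi$ is uniform, so every counterfactual return law is unchanged. The logged feedback is also unchanged, so the new world lies in $\mathcal M$. Since $U\in I_\pi$ exactly when $U_\pi<s_\pi$,

$$\Pr(Y_f\le y\mid\Pi=\alpha)=\sum_{\pi\in\mathcal T_f}\min\{s_\pi,F^\star_{\alpha,\pi}(y)\}.$$

This equals $\sum_\pi F^\star_{\alpha,\pi}(y)$ for $y<y^*$ and equals one for $y\ge y^*$. So (11) holds with equality, and integrating the tails proves the formula. □
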